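\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Almost Sure Convergence of the Monte Carlo UCB Algorithm\\ on Episodic MDPs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo UCB (MC-UCB) averages first-visit returns and, after every episode, selects in each state the action with the largest upper confidence index. Its convergence theory has been confined to problems whose optimal policy never revisits a state, and it has been conjectured to fail in general. We prove convergence with arbitrary cycles and no discounting. Consider a finite episodic MDP in which every policy terminates and reaches each state with positive probability; random starting states ensure the latter. Suppose that the rewards carry Gaussian noise, however small, and that their means avoid finitely many hyperplanes. Then, for every exploration constant, MC-UCB almost surely follows the optimal policy in all but $O(\log k)$ of its first $k$ episodes. We also identify the limit of every estimate and the exact constant in the almost sure logarithmic regret. A learner can enforce both conditions on the rewards by an arbitrarily small perturbation.
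\end{abstract}

\section{Introduction}

Monte Carlo control follows the simplest recipe in reinforcement learning: play an episode, average the observed returns, and act on the averages \citep{sutton2018}. Combined with the UCB rule for bandits \citep{auer2002}, it underlies Monte Carlo tree search \citep{kocsis2006}. Its theory nevertheless lags far behind that of Q-learning. The returns stored for an action were produced by earlier policies. In an MDP with cycles, errors at different states can therefore sustain each other, and there is no last state from which to start an induction.

Two forms of exploration have received most attention. Monte Carlo Exploring Starts (MCES) randomizes the first state and action of each episode. \citet{chen2024} obtained a finite-sample guarantee for a modification of MCES that holds the policy fixed while every pair is sampled many times, the number of samples being computed from the suboptimality gaps. They proposed upper confidence bounds as a way to relax this synchronous sampling. Monte Carlo UCB (MC-UCB) is the natural algorithm of that kind. It changes its policy after each episode, uses every first-visit return, never discards data, and needs no knowledge of gaps. \citet{dong2022} studied it when optimal policies never revisit a state, and conjectured that it does not converge in general.

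We show that cycles are not an obstacle for MC-UCB. Our main result (Theorem~\ref{thm:main}) concerns undiscounted MDPs in which all policies are proper and can reach every state, with noisy rewards whose means are in general position. For any exploration constant $c>0$, the algorithm almost surely finds the optimal policy, and its regret after $k$ episodes is
\[
(1+o(1))\,c^2\sum_{s}\sum_{a\ne\pi^\star(s)}\frac{\log k}{d(s,a)} .
\]
Here $d(s,a)$ is the loss at $s$ from always playing $a$ there and acting optimally elsewhere. Corollary~\ref{cor:main} removes the conditions on the rewards by a small perturbation.

The proof has two parts. We first show that the algorithm performs policy iteration by itself: on suitable long intervals, and outside a sparse set of episodes, the value of its policy is nondecreasing (Theorem~\ref{thm:dominant}). This argument does not exclude setbacks between these intervals. The danger is that a good action is always tried at the same moment as a bad action elsewhere. The second part shows that such coincidences cannot persist.

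\section{Related Work}

\citet{tsitsiklis2002} proved convergence of discounted MCES when only the initial pair of an episode is updated and all pairs are updated at the same rate. \citet{chen2018} and \citet{liu2021} treated the undiscounted case. \citet{oliviers2026a,oliviers2026b} showed that equal rates among the actions of each state are enough. Their proof follows the policies instead of the estimates, and locks in an improvement with positive probability. We use both of these ideas. Our setting differs because update rates within a state are far from equal: some actions get a linear number of updates and others a logarithmic number.

Less is known when every pair on the trajectory is updated. \citet{wang2022} proved convergence of MCES for optimal policy feed-forward (OPFF) MDPs, in which optimal policies never revisit a state. Other positive results require lookahead \citep{winnicki2023} or a discount factor below $1/2$ \citep{delattre2025}. \citet{oliviers2026b} constructed a cyclic MDP and a start rule for which the mean dynamics of first-visit, sample-average MCES have a suboptimal attractor. Their simulations indicate that the random algorithm is trapped too.

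The closest work is that of \citet{dong2022}, who state a convergence theorem for MC-UCB on OPFF MDPs, argued by backward induction over the states. Recent guarantees for graph-based tree search allow cycles by keeping separate statistics at each depth, or by choosing the horizon according to the budget \citep{tran2026}. We know of no earlier convergence theorem for MC-UCB that lets the optimal policy revisit states.

For a single bandit, strong laws for the regret of UCB are due to \citet{cowan2020} and \citet{fan2022}, and our final calculation follows theirs. For interacting bandits, \citet{douglas2024} showed that symmetric UCB learners can move in lockstep and settle away from equilibrium. Synchronized exploration is also the main difficulty here.

\section{Preliminaries}

\subsection{Episodic MDPs}

Let $\gS$ be a set of $S$ nonterminal states, each with $A\ge2$ actions. There is also a terminal state. Taking action $a$ in state $s$ produces a next state $s'$ and a reward
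\[
r(s,a)+\xi+\sigma Z .
\]
The law of $(s',\xi)$ depends only on $(s,a)$, and $\xi$ is bounded with mean zero. The variable $Z$ is a fresh independent standard Gaussian. Episodes start independently from a distribution $\nu$ on $\gS$. Policies are deterministic and stationary. We write $\pi[s\to a]$ for $\pi$ with its action at $s$ replaced by $a$.

\subsection{Value Functions and Assumptions}

Let $v_\pi$ and $q_\pi$ be the undiscounted value and action-value functions of $\pi$, and $v_\star$ and $q_\star$ the optimal ones. We assume the following.
\begin{itemize}
\item[(A1)] \emph{Properness.} Every policy terminates almost surely from every state.
\item[(A2)] \emph{Coverage.} Under every policy, an episode visits each state with positive probability. We denote the smallest of these probabilities by $\mu$.
\item[(A3)] \emph{Noise.} $\sigma>0$.
\item[(A4)] \emph{No ties.} $q_\pi(s,a)\ne v_\pi(s)$ for all $\pi$, $s$ and $a\ne\pi(s)$.
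\end{itemize}
Assumption (A2) holds whenever $\nu$ has full support, and it can also hold with a fixed starting state. The difference in (A4) is a linear function of $r$ in which $r(s,a)$ has coefficient one. Thus, for any transition kernel satisfying (A1), it holds for all $r$ outside finitely many hyperplanes. It implies that distinct policies have distinct value functions, so the optimal policy $\pi^\star$ is unique.

We use two standard consequences of (A1); see \citet{bertsekas1991} for background.
\begin{itemize}
\item[(C1)] If $\pi$ and $\pi'$ agree outside a set of states, and $v_{\pi'}\ge v_\pi$ on that set, then $v_{\pi'}\ge v_\pi$ everywhere. This follows by stopping at the first visit to the set.
\item[(C2)] If $q_\pi(s,\pi'(s))\ge v_\pi(s)$ for all $s$, then $v_{\pi'}(s)\ge q_\pi(s,\pi'(s))$ for all $s$. The same holds with both inequalities reversed. This is the policy improvement theorem.
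\end{itemize}

\subsection{Suboptimality Gaps}

Let $f(s,a)$ be the probability of returning to $s$ after taking $a$ and then following $\pi^\star$. Define
\begin{equation}\label{eq:d}
d(s,a):=v_\star(s)-v_{\pi^\star[s\to a]}(s)=\frac{v_\star(s)-q_\star(s,a)}{1-f(s,a)} .
\end{equation}
Let $\Delta_\star$ be the least positive value of $v_\star(s)-q_\star(s,a)$. Let $\bar T$ be the largest expected episode length over policies and starting states. For the proofs, put $B:=\max_{\pi,s}|v_\pi(s)|$, and fix $\Delta\in(0,1]$ no larger than any nonzero number of the form $|v_\pi(s)-v_{\pi'}(s)|$ or $|q_\pi(s,a)-v_\pi(s)|$. The algorithm knows none of these quantities.

\section{Convergence Analysis of MC-UCB}

\subsection{Main Results}

\begin{algorithm}[htbp]
\caption{First-visit MC-UCB}\label{alg:ucb}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $c>0$. Set $n(s,a)\leftarrow0$ and $Q(s,a)\leftarrow0$ for all pairs.
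\FOR{$k=1,2,\dots$}
\STATE $N(s)\leftarrow\sum_a n(s,a)$ and $U(s,a)\leftarrow Q(s,a)+c\sqrt{\log N(s)/n(s,a)}$, with $U(s,a)=\infty$ if $n(s,a)=0$
\STATE $\pi_k(s)\leftarrow\argmax_a U(s,a)$ for every $s$, with ties broken in a fixed order
\STATE Draw a starting state from $\nu$ and follow $\pi_k$ until termination
\FOR{each visited state $s$, with $a=\pi_k(s)$ and first-visit return $G$}
\STATE $n(s,a)\leftarrow n(s,a)+1$ and $Q(s,a)\leftarrow Q(s,a)+(G-Q(s,a))/n(s,a)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $n_k,N_k,Q_k,U_k$ for the variables of Algorithm~\ref{alg:ucb} at the start of episode $k$, which we also call time $k$. We call $U_k(s,a)$ the \emph{index} and $U_k(s,a)-Q_k(s,a)$ the \emph{bonus}. The regret is
\[
\mathrm{Reg}_k:=\sum_{j\le k}\sum_s\nu(s)\big(v_\star(s)-v_{\pi_j}(s)\big).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and let $c>0$. Almost surely the following hold.
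\begin{enumerate}
\item The number of episodes $j\le k$ with $\pi_j\ne\pi^\star$ is $O(\log k)$.
\item $Q_k(s,a)\to v_\star(s)-d(s,a)$ for every pair. In particular, $\pi^\star$ is the greedy policy of $Q_k$ for all large $k$.
\item $n_k(s,a)/\log k\to c^2/d(s,a)^2$ for every $a\ne\pi^\star(s)$, and
\[
\lim_{k\to\infty}\frac{\mathrm{Reg}_k}{\log k}
=c^2\sum_s\sum_{a\ne\pi^\star(s)}\frac1{d(s,a)}\le\frac{c^2S(A-1)}{\Delta_\star}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider any MDP with bounded rewards that satisfies (A1) and (A2), and let $c,\zeta,\sigma>0$. Draw once, for each pair, an independent offset uniform on $[-\zeta,\zeta]$. Run Algorithm~\ref{alg:ucb} after adding to each observed reward the offset of its pair and fresh $\mathcal N(0,\sigma^2)$ noise. Almost surely, a single policy is used in all but $O(\log k)$ of the first $k$ episodes. It is $2\zeta\bar T$-optimal for the original MDP, and exactly optimal if $\zeta<\Delta_\star/(2\bar T)$.
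\end{corollary}

We now set up the proof and state the lemmas it needs. They are proved in Appendix~\ref{app}. The letter $C$ denotes constants that depend only on the MDP, $\nu$ and $c$; dependence on a parameter such as $\eta$ is shown as $C_\eta$. In pathwise statements, ``for large $k$'' means beyond an almost surely finite time, which may depend on the parameters fixed so far. Parameters can always be taken rational, so that almost sure statements hold for all their values at once.

\paragraph{Noise.}
Let $\gF_k$ be generated by the episodes before $k$, and put $v_k:=v_{\pi_k}$. Let $I_k(s)$ indicate that episode $k$ visits $s$, let $G_k(s)$ be the first-visit return, and let $p_k(s):=\E[I_k(s)\mid\gF_k]\ge\mu$. The pair $(s,a)$ is \emph{selected} if $\pi_k(s)=a$, and \emph{played} if also $I_k(s)=1$. A selected pair stays selected until it is played. State $s$ \emph{switches} in episode $k$ if $\pi_{k+1}(s)\ne\pi_k(s)$.

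The \emph{skeleton} of an episode consists of its states, actions and variables $\xi$. List the visited states as $s_1,\dots,s_l$ in order of first visit, and put $G(s_{l+1}):=0$. We use (A3) through the following fact.
\begin{itemize}
\item[(G)] Given the past and the skeleton, the differences $G(s_i)-G(s_{i+1})$ are independent Gaussians of variance at least $\sigma^2$.
\end{itemize}

Let $W(k,m)$ be the maximum over pairs $(s,a)$ of
\begin{equation}\label{eq:W}
\Big|\sum_{\substack{k\le j<k+m\\ \pi_j(s)=a}}I_j(s)\big(G_j(s)-v_j(s)\big)\Big|
+\Big|\sum_{\substack{k\le j<k+m\\ \pi_j(s)=a}}\big(I_j(s)-p_j(s)\big)\Big| .
\end{equation}
For $\eta\in(0,1]$, let $\Xi_k=\Xi_k(\eta)$ be the least $x\ge1$ such that $W(k,m)\le x+\eta m$ for all $m$. A pair that is played $g$ times in $[k,k+m)$ is selected there at most $(g+W(k,m))/\mu$ times.

Let $L_k(s)$ be the second largest index at $s$. Call $k$ \emph{normal} if $k\ge(4/\mu)^2$ and, for all pairs,
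\[
N_k(s)\ge\mu k/2,\qquad n_k(s,a)\ge1,\qquad |Q_k(s,a)|\le B+1,\qquad L_k(s)\le B+2 .
\]

\begin{lemma}\label{lem:basic}
(a) For each $\eta$ there is $\beta>0$ such that, for all $x\ge0$,
\[
\sP\big(W(k,m)>x+\eta m\mid\gF_k\big)\le Ce^{-\beta(x+m)},\qquad
\sP(\Xi_k\ge x\mid\gF_k)\le C_\eta e^{-\beta x}.
\]
Hence $\Xi_k\le(2/\beta)\log k$ for large $k$. This holds for any rule that chooses $\pi_k$ from the past.

(b) Almost surely, every pair is played infinitely often, the two sums in \eqref{eq:W} taken over $[1,k)$ are $o(n_k(s,a))$, and all large times are normal.
\end{lemma}

We also use conditional Borel--Cantelli in a form that does not require adapted events $E_k$. On $\{\sum_k\sP(E_k\mid\gF_k)<\infty\}$ only finitely many $E_k$ occur; truncate the series and take expectations. On $\{\limsup_k\sP(E_k\mid\gF_k)>0\}$ infinitely many occur; apply L\'evy's zero--one law to $\bigcup_{k\ge n}E_k$.

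\paragraph{Scores.}
For a level $\lambda$, define the \emph{score}
\begin{equation}\label{eq:score}
X_k^\lambda(s,a):=n_k(s,a)\big(U_k(s,a)-\lambda\big)
=\sum_{\text{plays }j<k\text{ of }(s,a)}\big(G_j(s)-\lambda\big)+H_k(s,a),
\end{equation}
where $H_k(s,a):=c\sqrt{n_k(s,a)\log N_k(s)}$. Put $\delta_k:=2c/(\mu k\sqrt{\log k})$, and note that $k\delta_k\to0$. Let $k$ be normal and $k\le i\le j$. Differentiating the square roots gives, for each pair,
\begin{equation}\label{eq:H}
0\le H_j-H_i\le(n_j-n_i)\,c\sqrt{\frac{\log j}{n_k}}+\frac{C(j-i)}{\sqrt k}.
\end{equation}
It also shows that in each episode from $k$ on, every unselected index increases by an amount in $[0,\delta_k]$. In particular $L_{j+1}(s)\le L_j(s)+\delta_k$. Moreover, if $(s,a)$ is selected at times $i,\dots,j-1$ and $\lambda=L_i(s)$, then
\begin{equation}\label{eq:hold}
X_j^\lambda(s,a)>j(j-i)\delta_k\quad\Longrightarrow\quad\pi_j(s)=a .
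\end{equation}

\paragraph{Calm times.}
Let $\pi$ be a policy, $\Lambda\subseteq\gS$ and $\varepsilon>0$. Time $k$ is \emph{$(\pi,\Lambda,\varepsilon)$-calm} if $\pi_k=\pi$ and
\begin{itemize}
\item for $s\notin\Lambda$: $|Q_k(s,\pi(s))-v_\pi(s)|\le\varepsilon$, and $n_k(s,a)\le\varepsilon k$ for all $a\ne\pi(s)$;
\item for $s\in\Lambda$: $L_k(s)\le v_\pi(s)-\Delta+\varepsilon$.
\end{itemize}
Outside $\Lambda$, the policy has been evaluated accurately. Inside $\Lambda$, its estimate may lag, but its true value exceeds all competing indices. On a given sample path, we say that $\pi$ \emph{recurs} if for every $\varepsilon$ there is a $\Lambda$ with infinitely many $(\pi,\Lambda,\varepsilon)$-calm times.

The following terms refer to a fixed $(\pi,\Lambda)$, and we write $u:=v_\pi$. A pair with $s\notin\Lambda$ and $a\ne\pi(s)$ is \emph{improving} if $q_\pi(s,a)>u(s)$, and \emph{inferior} otherwise. Episode $j$ is \emph{admissible} if $\pi_j=\pi$ on $\Lambda$ and no improving pair is selected. By (C2) and (A4),
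\begin{equation}\label{eq:inferior}
v_j(s)\le u(s)-\Delta\quad\text{if episode $j$ is admissible and selects an inferior pair at $s$.}
\end{equation}
Let $D(k,j)$ count the episodes $i\in[k,j)$ with $\pi_i\ne\pi$. Define the \emph{slack}
\[
Y_k:=\min_{(s,a)\text{ improving}}k\big(U_k(s,\pi(s))-U_k(s,a)\big),
\]
with $\min\emptyset=\infty$. Put $\eta_0:=\min\{\mu/(4A),\Delta/8\}$. The next two lemmas show that inferior pairs alone cannot dislodge $\pi$.

\begin{lemma}\label{lem:short}
There are constants $K$ and $C_0$ such that the following holds for all $\varepsilon\le\eta\le\eta_0$ and all large $(\pi,\Lambda,\varepsilon)$-calm $k$. For $s\notin\Lambda$ and $m\le k$,
\begin{equation}\label{eq:move}
|U_{k+m}(s,\pi(s))-U_k(s,\pi(s))|\le C_0(\Xi_k+m)/k .
\end{equation}
If $m\le\eta k$ and the episodes in $[k,k+m)$ are admissible, then
\[
D(k,k+m)\le C_0(\Xi_k+\eta m+\chi\log k).
\]
Here $\chi=1$ if one of these episodes selects an inferior pair with $n_k(s,a)\le K\log k$, and $\chi=0$ otherwise.
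\end{lemma}

\begin{lemma}\label{lem:long}
There are constants $\varepsilon_0>0$ and $C_1\ge1$, and a random nondecreasing function $\rho(j)=o(j)$, such that the following holds for $\varepsilon\le\varepsilon_0$ and all large $(\pi,\Lambda,\varepsilon)$-calm $k$. If the episodes in $[k,j)$ are admissible, then
\[
D(k,j)\le C_1\big(\varepsilon k+\rho(j)\big).
\]
If also $\pi_j=\pi$, then
\begin{itemize}
\item[(a)] $j$ is $(\pi,\Lambda,C_1\varepsilon)$-calm, provided that $\Lambda=\emptyset$ or $j\le2k/\varepsilon$;
\item[(b)] $j$ is $(\pi,\emptyset,C_1\varepsilon)$-calm, provided that $j\ge k/\varepsilon$.
\end{itemize}
\end{lemma}

A few lucky episodes give every selected action a lead. With such a lead, one can close the slack at one state while no other state switches. The probability of doing so decays exponentially in the slack, but at a rate that we can make as small as we wish.

\begin{lemma}\label{lem:boost}
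For each $M\ge1$ there are $p_M>0$ and a deterministic $k_0$ such that the following event has conditional probability at least $p_M$ at every normal time $k\ge k_0$. In the next $S$ episodes no state switches, all first-visit returns lie in $[0,M+B+4]$, and for every $s$ we have $X^{\lambda}_{k+S}(s,\pi_k(s))\ge M$ at the level $\lambda=L_{k+S}(s)$.
\end{lemma}

Call $\pi'$ \emph{better} than $\pi$ if $v_{\pi'}\ge v_\pi$ and $\pi'\ne\pi$.

\begin{lemma}\label{lem:force}
There are constants $\kappa_0>0$ and $C_2$, and for each $\kappa\in(0,\kappa_0]$ constants $C_\kappa$ and $p_\kappa>0$, with the following property. Let $\varepsilon\le\kappa/8$. Let $k$ be normal, $(\pi,\Lambda,\varepsilon)$-calm and at least a deterministic $k_0(\kappa,\varepsilon)$, and suppose $Y_k\le\log^2k$. With conditional probability at least $p_\kappa e^{-C_2\kappa Y_k}$, some time in $(k,k+C_\kappa(1+Y_k)]$ is $(\pi',\Lambda',4\varepsilon)$-calm for some $\Lambda'$ and some better policy $\pi'$.
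\end{lemma}

If no better policy recurs, the slack must therefore seldom be small.

\begin{lemma}\label{lem:sum}
Let $\alpha>0$. Almost surely, if no policy better than $\pi$ recurs, then for every $\Lambda$ and all small enough $\varepsilon$,
\[
\sum_{k\ (\pi,\Lambda,\varepsilon)\text{-calm}}e^{-\alpha Y_k}<\infty .
\]
\end{lemma}

It remains to control rarely played pairs, which cause the term $\chi\log k$ in Lemma~\ref{lem:short}. The last return of such a pair has no effect on the run until the pair is selected again. Its noise therefore makes that moment unpredictable. A \emph{block} is an interval $[t,2t)$ with $t$ a power of two.

\begin{lemma}\label{lem:hidden}
Fix a state $s$ and actions $a\ne a_0$. Consider a rule that decides whether to mark time $k$ using only $\pi_1,\dots,\pi_{k-1}$ and the counts and estimates up to time $k$, excluding all values of $Q(s,a)$. Suppose it never marks more than $3\sqrt t$ times in a block $[t,2t)$. Almost surely, only finitely many marked $k$ satisfy
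\[
\pi_{k-1}(s)\ne a,\qquad n_k(s,a)\le\log^2k,\qquad|U_k(s,a)-U_k(s,a_0)|\le\frac{\log^3k}{k}.
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
Fix $\pi$, $\Lambda$, $\varepsilon\le\eta_0$ and $K'>0$. Let $\gK$ contain, from each block $[t,2t)$, the first $(\pi,\Lambda,\varepsilon)$-calm time and the first $\lfloor\sqrt t\rfloor$ such times with $Y_k\le K'\log k$, as far as they exist. For large $k\in\gK$, no inferior pair with $n_k(s,a)\le\log^2k$ is selected in $(k,k+\log^2k]$.
\end{lemma}

These lemmas describe the algorithm near calm times. The next theorem shows that calm times occur. The idea is that an action loses its place only when its value is below the competing index, and its successor keeps the place only when its value is above that index. Lasting switches are therefore policy improvements. The proof has to allow several states to switch on different time scales.

\begin{theorem}\label{thm:dominant}
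Assume (A1)--(A4). Almost surely there is a policy $\pi$ such that
\[
\limsup_{t\to\infty}\frac1t\,\#\{k\le t:\pi_k=\pi\}=1 .
\]
In particular, some policy recurs.
\end{theorem}

\begin{proof}
\emph{Step 1: intervals on which $L$ is nearly constant.} Define the overshoot
\[
\omega_k(s):=U_{k+1}(s,\pi_{k+1}(s))-U_{k+1}(s,\pi_k(s))\ge0,
\]
and let $\Phi_k(s)$ be the sum of the unselected indices at $s$. For large $k$,
\[
\Phi_{k+1}(s)\le\Phi_k(s)+A\delta_k-\omega_k(s),\qquad L_{k+1}(s)\ge L_k(s)-\omega_k(s).
\]
Since $\Phi_k$ is bounded below, the partial sums of $\sum_s\omega_k(s)$, taken from a large time up to $t$, are $O(\sqrt{\log t})=o(\log t)$. For each integer $R\ge2$ we can therefore choose a power $t=t_R$ of $R$ such that $t/R\ge R$ and, with $J:=[t/R,t]$,
\[
\sum_{k\in J}\sum_s\omega_k(s)\le\frac1R,\qquad t\,\delta_{t/R}\le\frac1R .
\]
Below, $o(\cdot)$ refers to $R\to\infty$.

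\emph{Step 2: switches in $J$ are rare.} Fix $\theta>0$. Given $\gF_k$ and the skeleton, a switch at $s$ with $\omega_k(s)\le\theta/k$ requires $G_k(s)$ to lie in a specified interval of length at most $\theta$. By (G) this has probability at most $\theta/\sigma$. By the martingale strong law, there are at most $\theta t/\sigma+o(t)$ such switches up to time $t$. At most $t/(R\theta)$ times in $J$ have $\omega_k(s)>\theta/k$. As $\theta$ is arbitrary, $J$ contains $o(t)$ switches. Hence the nonnegative weights
\[
e_k:=\sum_s\Big(\one\{s\text{ switches in episode }k\}+t\,\omega_k(s)+\sum_a\big(H_{k+1}(s,a)-H_k(s,a)\big)\Big)
\]
satisfy $\sum_{k\in J}e_k=o(t)$.

\emph{Step 3: typical times.} Fix a small constant $\eta$ and an integer $M\ge1/\eta$. Call $[k,k+m)$ \emph{noisy} if $m\ge M$ and $W(k,m)>\eta m$. We claim that the union of the noisy intervals has upper density at most $\varphi(M):=C\sum_{m\ge M}me^{-\beta m}$. By Lemma~\ref{lem:basic}(a), only finitely many of them have $m>\log^2k$. Let $V_k$ be the total length of the others that start at $k$. Then $V_k\le\log^4k$, $\E[V_k\mid\gF_k]\le\varphi(M)$, and $V_k$ is known by time $k+\log^2k$. Azuma's inequality on each residue class modulo $\lceil\log^2t\rceil$ and Borel--Cantelli give $\sum_{k\le t}V_k\le\varphi(M)t+o(t)$, as claimed.

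Let $T_0$ consist of the $k\in J$ that lie in no noisy interval, and in no subinterval of $J$ on which the average of $e$ exceeds $1/(M+2)$. Let $T_{r+1}\subseteq T_r$ consist of the $k\in J$ that lie in no subinterval of $J$ with more than a fraction $\eta$ of its points outside $T_r$.

For any $g\ge0$ on $J$, the intervals on which $g$ has average above $\theta$ cover at most $2\sum_J g/\theta$ points. (This is the Hardy--Littlewood maximal inequality: pass to a subcover in which no point lies in three intervals.) Therefore
\begin{equation}\label{eq:typical}
|J\setminus T_S|\le(2/\eta)^S\big(\varphi(M)t+o(t)\big).
\end{equation}

\emph{Step 4: monotonicity.} For large $R$ we prove the following by induction on $r$.
\begin{quote}
If $k\le j$ lie in $T_r$ and at most $r$ states switch in episodes $k,\dots,j-1$, then $v_k\le v_j$.
\end{quote}
The case $r=0$ is trivial. Let $k\le j$ lie in $T_{r+1}$, with at most $r+1$ switching states. Take one such state $s$. Let $i$ and $i'$ be its first and last switching episodes in $[k,j)$.

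We first show that $v_k(s)<L_k(s)+\Delta/3$. Suppose not, and put $\lambda=L_k(s)$. The interval $[k,i]$ contains a switch, so its length $m$ exceeds $M$. It contains $k$, so it is not noisy. For $l\in T_r\cap[k,i]$, state $s$ does not switch in $[k,l)$, and induction gives $v_l\ge v_k$. At most $\eta m$ points of $[k,i]$ lie outside $T_r$, and at least $(\mu-\eta)m$ of its episodes visit $s$. Since $X_k^\lambda(s,\pi_k(s))\ge0$, equation \eqref{eq:score} gives
\[
X^\lambda_{i+1}(s,\pi_k(s))\ge\tfrac\Delta3(\mu-\eta)m-C\eta m\ge\mu\Delta m/6
\]
for small $\eta$. Since $t\delta_k\le1/R$, \eqref{eq:hold} rules out a switch in episode $i$, a contradiction.

Next we show that $v_j(s)>L_{i'+1}(s)-\Delta/3$. Suppose not, and put $\lambda=L_{i'+1}(s)$, $a=\pi_j(s)$ and $m=j-i'$. Again $m>M$, and $[i'+1,j]$ is not noisy. Since $e_j<1$, action $a$ is selected at all times $i'+1,\dots,j+1$. Unselected indices do not decrease, so $X^\lambda_{j+1}(s,a)\ge0$. On the other hand, $X^\lambda_{i'+1}(s,a)\le t\,\omega_{i'}(s)$, and induction gives $v_l\le v_j$ for $l\in T_r\cap[i'+1,j]$. Thus
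\[
X^\lambda_{j+1}(s,a)\le\sum_{l=i'}^je_l-\tfrac\Delta3(\mu-\eta)m+C\eta m<0,
\]
because the sum is at most $(m+1)/(M+2)\le2\eta m$. This is again a contradiction.

Step 1 gives $L_{i'+1}(s)\ge L_k(s)-1/R$. Hence $v_j(s)-v_k(s)>-\Delta$, and so $v_j(s)\ge v_k(s)$ by the definition of $\Delta$. This holds at every switching state, and (C1) completes the induction.

\emph{Step 5: conclusion.} Taking $r=S$, we see that $v_k$ is nondecreasing along $T_S$. By (A4), the policy changes fewer than $P:=A^S$ times along $T_S$. Given $\varepsilon$, use \eqref{eq:typical} to choose $M$ such that $|[1,t]\setminus T_S|\le\varepsilon^{P+1}t$ for all large $R$. For some $l<P$, the policy is constant on $T_S\cap(\varepsilon^{l+1}t,\varepsilon^lt]$. That policy is used in all but $2\varepsilon^{l+1}t$ of the episodes up to time $\varepsilon^lt$. There are finitely many policies, so one of them satisfies the first assertion. By Lemma~\ref{lem:basic}(b), it recurs with $\Lambda=\emptyset$.
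\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:dominant}, we can choose a recurring policy $\pi$ that maximizes $\sum_sv_\pi(s)$. No better policy recurs. Fix a small constant $\eta\le\eta_0$ with $C_0\eta\le1/2$, and let $\beta$ be as in Lemma~\ref{lem:basic}.

\emph{Step 1: short departures from $\pi$ do not reach improving pairs.} Say that a calm time $k$ \emph{leads to a trial} if, for some $m\ge1$, the episodes in $[k,k+m)$ are admissible, $\pi_j\ne\pi$ for $k<j<k+m$, and $\pi_{k+m}$ selects an improving pair. We claim that, for every $\Lambda$ and all small $\varepsilon$, only finitely many $(\pi,\Lambda,\varepsilon)$-calm times lead to a trial.

Let $k$ be a large time that does. Lemma~\ref{lem:short}, applied to $m'=\min\{m,\lfloor\eta k\rfloor\}$, gives
\[
m'-1\le C_0(\Xi_k+\eta m'+\chi\log k).
\]
So $m'\le C(\Xi_k+\chi\log k)=O(\log k)$, and hence $m'=m$. The index of the improving pair rises by at most $m\delta_k$ before it is selected. Together with \eqref{eq:move}, this gives a constant $C_3$ such that
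\begin{equation}\label{eq:trial}
Y_k\le C_3(\Xi_k+\chi\log k)\le K'\log k,\qquad K':=\lceil C_3(2/\beta+1)\rceil .
\end{equation}

Apply Lemma~\ref{lem:sum} with $\alpha:=\min\{\beta/C_3,1/(4K')\}$. This has two consequences. First, $\sP(\Xi_k\ge Y_k/C_3\mid\gF_k)$ is summable over calm times. So only finitely many calm times have $Y_k\le C_3\Xi_k$, and \eqref{eq:trial} forces $\chi=1$. Second, a block $[t,2t)$ contains only $O(t^{1/4})$ calm times with $Y_k\le K'\log k$. So $k$ belongs to the set $\gK$ of Lemma~\ref{lem:sparse}, and that lemma forces $\chi=0$. This proves the claim.

\emph{Step 2: we may take $\Lambda=\emptyset$.} Let $\varepsilon$ be so small that $2\varepsilon\le\varepsilon_0$, that $4C_1\varepsilon\le\eta^2$, and that Step 1 applies to $2C_1\varepsilon$. Take $\Lambda$ with infinitely many $(\pi,\Lambda,\varepsilon)$-calm times. Choose $x$ with $\sP(\Xi_j\le x\mid\gF_j)\ge1/2$ for all $j$, and then $M$ large compared with $x$.

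Let $k$ range over the first calm times of the blocks. With conditional probability at least $p_M/2$, the event of Lemma~\ref{lem:boost} occurs and $\Xi_{k+S}\le x$. So this happens for infinitely many $k$. Take a large one and put $k_1:=k+S$. This time is $(\pi,\Lambda,2\varepsilon)$-calm.

We claim that all episodes in $[k_1,k_1/\varepsilon]$ are admissible. Otherwise let $j=k_1+m$ be the first that is not. Suppose $\pi_j$ selects an improving pair. Then the last time before $j$ with policy $\pi$ is $(\pi,\Lambda,2C_1\varepsilon)$-calm by Lemma~\ref{lem:long}(a), and it leads to a trial. This contradicts Step 1. So some $s\in\Lambda$ switches in episode $j-1$.

We have $D(k_1,j)\le C(x+\eta m)$, as three cases show.
\begin{itemize}
\item If $m\le\frac12\log^2k$, apply Lemma~\ref{lem:short}, where $\chi=0$ by Lemma~\ref{lem:sparse}.
\item If $\frac12\log^2k<m\le\eta k_1$, apply Lemma~\ref{lem:short} and note that $\log k_1\le\eta m$.
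\item If $m>\eta k_1$, Lemma~\ref{lem:long} gives $D(k_1,j)\le\eta^2k_1\le\eta m$.
\end{itemize}
At the level $\lambda=L_{k_1}(s)\le v_\pi(s)-\Delta/2$, it follows that
\[
X_j^\lambda(s,\pi(s))\ge M+\mu\Delta m/2-C(x+\eta m)\ge\mu\Delta m/4 .
\]
The last inequality holds by the choice of $\eta$ and $M$, since $C$ depends on neither. As $j\delta_k\to0$, \eqref{eq:hold} rules out the switch. The claim follows.

By Lemma~\ref{lem:long}, some time in $[k_1/(2\varepsilon),k_1/\varepsilon]$ has policy $\pi$, and that time is $(\pi,\emptyset,2C_1\varepsilon)$-calm. Since $\varepsilon$ was arbitrarily small, there are infinitely many $(\pi,\emptyset,\varepsilon)$-calm times for every $\varepsilon$.

\emph{Step 3: $\pi$ is optimal.} Take $\Lambda=\emptyset$, a small $\varepsilon$ and a large calm time $k$. A first inadmissible episode after $k$ would select an improving pair. As above, this contradicts Lemma~\ref{lem:long}(a) and Step 1. So all episodes from $k$ on are admissible. But every pair is played infinitely often. Hence there is no improving pair, and $\pi=\pi^\star$. Lemma~\ref{lem:long} gives $D(k,j)=o(j)$ as $j\to\infty$. Therefore $Q_j(s,\pi^\star(s))$ and $U_j(s,\pi^\star(s))$ tend to $v_\star(s)$.

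Let $a\ne\pi^\star(s)$. By \eqref{eq:inferior} and Lemma~\ref{lem:basic}(b), $\limsup_jQ_j(s,a)\le v_\star(s)-\Delta$. When the pair is selected at a large time, its bonus is thus at least $\Delta/2$. So it is played, and hence selected, $O(\log j)$ times up to time $j$. This proves assertion 1.

\emph{Step 4: limits and regret.} A \emph{run} at $s$ is a maximal interval of times with $\pi_k(s)\ne\pi^\star(s)$. Suppose a run starts at a large time $k$ with action $a$. The indices of $a$ and $\pi^\star(s)$ cross in episode $k-1$, and each moves by $O(\log k/k)$ in that episode. So the three conditions of Lemma~\ref{lem:hidden} hold with $a_0=\pi^\star(s)$.

Mark the first $\lfloor\sqrt t\rfloor$ times of each block that belong to a run at a state other than $s$. By assertion 1, this marks all such times in late blocks. Lemma~\ref{lem:hidden} shows that, eventually, no run starts at a time that belongs to a run at another state. Late runs are therefore disjoint. All but finitely many plays of $(s,a)$ thus use the policy $\pi^\star[s\to a]$, and Lemma~\ref{lem:basic}(b) gives assertion 2.

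At the last play of $(s,a)$ before $k$, its bonus is at least $d(s,a)-o(1)$. At a time in $[k/2,k]$ with policy $\pi^\star$, its bonus is at most $d(s,a)+o(1)$. These two facts give $n_k(s,a)\sim c^2\log k/d(s,a)^2$.

Finally, an episode $j$ with policy $\pi^\star[s\to a]$ adds exactly $p_j(s)d(s,a)$ to the regret. By Lemma~\ref{lem:basic}(b), the sum of $p_j(s)$ over the selections of $(s,a)$ before $k$ is asymptotic to $n_k(s,a)$. Summing over pairs gives the limit in assertion 3, and \eqref{eq:d} gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For almost every choice of offsets, the perturbed MDP satisfies (A1)--(A4), so Theorem~\ref{thm:main} applies to it. The offsets change each $v_\pi(s)$ by at most $\zeta\bar T$. The optimal policy of the perturbed MDP is therefore $2\zeta\bar T$-optimal in the original one. A suboptimal policy takes a suboptimal action at some state, and loses at least $\Delta_\star$ there.
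\end{proof}

\subsection{Comparison with Existing Results}

Like \citet{chen2024}, we work with undiscounted MDPs whose policies are all proper and obtain an exactly optimal policy. Their algorithm needs synchronous starts from all pairs and bounds on the gaps and episode lengths. Algorithm~\ref{alg:ucb} needs none of these, and it keeps the returns of all earlier policies. Their guarantee, however, holds at an explicit sample size, whereas ours is asymptotic.

Compared with \citet{dong2022}, we drop the OPFF condition and assume (A1)--(A4) instead. Their first-visit algorithm has a time limit and reverts to the greedy action when it detects a loop. These devices deal with policies that do not terminate, and we omit them. A suboptimal action is then repeated at each return to its state. This is why its estimate tends to $q_\star(s,a)$ exactly when $f(s,a)=0$, and to a smaller number otherwise. The discrepancy never affects the limiting policy. Any example in which Algorithm~\ref{alg:ucb} fails to learn the optimal policy must violate one of (A1)--(A4).

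When every episode has one step, assertion 3 reduces to the strong law for UCB \citep{cowan2020,fan2022}. In general, the bound $c^2S(A-1)/\Delta_\star$ contains no factor for the episode length or for $\mu$. It concerns almost every sample path. It does not bound the expected regret, which can be dominated by rare paths when $c$ is small.

\section{Conclusion}

We have shown that first-visit Monte Carlo control with sample averages and the ordinary UCB rule learns the optimal policy in undiscounted MDPs with arbitrary cycles, under coverage and two nondegeneracy conditions on the rewards. The index rule turns lasting switches into policy improvements, and reward noise keeps different states from exploring in step.

The result has limits. We give no bound on the time before the logarithmic regime begins. We do not decide whether (A3) or (A4) can be dropped without perturbing the rewards, and we make no claim when (A1) or (A2) fails. The proof also uses $k\delta_k\to0$, which fails for the polynomial bonuses common in modern tree search. Removing the perturbation, quantifying the transient phase, and treating those bonuses are natural next problems.

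\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem[Bertsekas and Tsitsiklis(1991)]{bertsekas1991} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16:580--595, 1991.
\bibitem[Chen(2018)]{chen2018} Y.~Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv preprint, 2018.
\bibitem[Chen et~al.(2024)]{chen2024} S.-W. Chen, K.~Ross and P.~Youssef. Finite-sample analysis of the Monte Carlo Exploring Starts algorithm for reinforcement learning. arXiv preprint, 2024.
\bibitem[Cowan and Katehakis(2020)]{cowan2020} W.~Cowan and M.~N. Katehakis. Exploration--exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. \emph{Probability in the Engineering and Informational Sciences}, 34, 2020.
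\bibitem[Delattre and Fournier(2025)]{delattre2025} S.~Delattre and N.~Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. arXiv preprint, 2025.
\bibitem[Dong et~al.(2022)]{dong2022} Z.~Dong, C.~Wang and K.~Ross. On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv:2209.02864, 2022.
\bibitem[Douglas et~al.(2024)]{douglas2024} C.~Douglas, F.~Provost and A.~Sundararajan. The illusion of collusion. arXiv:2411.16574, 2024.
\bibitem[Fan and Glynn(2022)]{fan2022} L.~Fan and P.~W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
\bibitem[Kaufmann et~al.(2016)]{kaufmann2016} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem[Kocsis and Szepesv\'ari(2006)]{kocsis2006} L.~Kocsis and C.~Szepesv\'ari. Bandit based Monte-Carlo planning. In \emph{ECML}, 2006.
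\bibitem[Liu(2021)]{liu2021} J.~Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. \emph{Automatica}, 129, 2021.
\bibitem[Oliviers and Vinnicombe(2026a)]{oliviers2026a} O.~Oliviers and G.~Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026.
\bibitem[Oliviers and Vinnicombe(2026b)]{oliviers2026b} O.~Oliviers and G.~Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.
\bibitem[Sutton and Barto(2018)]{sutton2018} R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.
\bibitem[Tran et~al.(2026)]{tran2026} T.~Tran, V.~B. Mai, H.~Ta and T.~Dam. Graph-based Stochastic Power-UCT: Monte-Carlo graph search with power mean estimation. arXiv:2609.19956, 2026.
\bibitem[Tsitsiklis(2002)]{tsitsiklis2002} J.~N. Tsitsiklis. On the convergence of optimistic policy iteration. \emph{Journal of Machine Learning Research}, 3:59--72, 2002.
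\bibitem[Wang et~al.(2022)]{wang2022} C.~Wang, S.~Yuan, K.~Shao and K.~Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. In \emph{ICLR}, 2022.
\bibitem[Winnicki and Srikant(2023)]{winnicki2023} A.~Winnicki and R.~Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. In \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) The summands in \eqref{eq:W} are martingale differences. For the first sum this is the strong Markov property at the first visit. Under (A1), episode lengths have exponential tails uniformly over policies \citep[Lemma~2]{chen2024}. Hence each summand $V$ of index $j$ satisfies $\E[e^{\theta V}\mid\gF_j]\le e^{C\theta^2}$ for $|\theta|\le1/C$. Chernoff's bound, with $\theta$ a small multiple of $\eta$, gives the first inequality. Summing over $m$ gives the second, and Borel--Cantelli gives the bound on $\Xi_k$.

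(b) Consider a pair that is selected infinitely often. By the martingale strong law along its selections, both sums are of smaller order than the number of selections. So at least a fraction $\mu-o(1)$ of its selections are plays, both sums are $o(n_k(s,a))$, and $|Q_k(s,a)|\le B+1$ eventually. The strong law also gives $N_k(s)\ge\mu k/2$ eventually.

The most played action at $s$ has at least $\mu k/(2A)$ plays before time $k$. Its last play before $k$ occurs at a time $j\ge\mu k/(2A)$, and its bonus then is $o(1)$. So all indices at $s$ at time $j$ are at most $B+1+o(1)$. An action played finitely often would have an index that is infinite or tends to infinity. Hence every action is played infinitely often. The inequality $L_{i+1}(s)\le L_i(s)+\delta_j$ for $i\ge j$ uses only the conditions on counts. Thus $L_k(s)\le L_j(s)+k\delta_j\le B+2$ for large $k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}
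\begin{proof}
Let $s\notin\Lambda$ and $\lambda:=U_k(s,\pi(s))$. Since $\varepsilon\le\eta_0$, for large $k$ we have
\begin{equation}\label{eq:anchor}
n_k(s,\pi(s))\ge\mu k/4,\qquad u(s)-\varepsilon\le U_k(s,\pi(s))\le u(s)+2\varepsilon .
\end{equation}
The score $X^\lambda(s,\pi(s))$ is zero at time $k$. By \eqref{eq:score} and \eqref{eq:H}, it changes by at most $C(\Xi_k+m)$ in $m$ episodes. Dividing by the count proves \eqref{eq:move}.

Let $(s,a)$ be inferior, let $j$ be the last episode in $[k,k+m)$ that selects it, and put $g:=n_j(s,a)-n_k(s,a)$. We have $U_j(s,a)\ge U_j(s,\pi(s))$ and $n_j(s,a)\le2\eta k$. So \eqref{eq:move} gives
\[
X_j^\lambda(s,a)\ge-C\eta(\Xi_k+m).
\]
On the other hand $X_k^\lambda(s,a)\le0$, so \eqref{eq:inferior} gives
\[
X_j^\lambda(s,a)\le-g\Delta/2+\Xi_k+\eta m+H_j(s,a)-H_k(s,a).
\]
Take $K:=32c^2/\Delta^2$, and note that $\log j\le2\log k$. If $n_k(s,a)>K\log k$, then \eqref{eq:H} bounds the increment of $H$ by $g\Delta/4+\eta m$. Otherwise $\chi=1$, and
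\[
H_j(s,a)\le n_j(s,a)\Delta/4+C\log k\le g\Delta/4+C\log k .
\]
In both cases $g\le C(\Xi_k+\eta m+\chi\log k)$. The pair is selected at most $1+(g+\Xi_k+\eta m)/\mu$ times. Every admissible episode whose policy is not $\pi$ selects an inferior pair, so summing over these pairs completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:long}}
\begin{proof}
Put $\rho(j):=1+\max_{m\le j}W(1,m)+c\sqrt{j\log j}$. This is $o(j)$, so we may assume $\rho(j)\le\varepsilon j$ for all $j\ge k$. For $s\notin\Lambda$,
\begin{equation}\label{eq:long}
\begin{split}
n_j(s,\pi(s))&\ge\mu j/4-D(k,j),\\
n_j(s,\pi(s))\,|Q_j(s,\pi(s))-u(s)|&\le\varepsilon k+2B\,D(k,j)+2\rho(j).
\end{split}
\end{equation}
We prove $D(k,j)\le C'(\varepsilon k+\rho(j))$ by induction on $j$, with $C':=9SA/(\mu\Delta)$. Suppose it holds at all $i\in[k,j)$. If $\varepsilon_0\le\eta_0$ is small enough, \eqref{eq:long} then gives $Q_i(s,\pi(s))\ge\lambda:=u(s)-\Delta/2$ at those times.

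Let $i$ be the last episode in $[k,j)$ that selects a given inferior pair $(s,a)$, and let $g$ count its plays in $[k,i)$. Then $X_i^\lambda(s,a)\ge0$, whereas $X_k^\lambda(s,a)\le\varepsilon k\Delta$ by \eqref{eq:anchor}. By \eqref{eq:inferior},
\[
0\le\varepsilon k\Delta-g\Delta/2+3\rho(j).
\]
The pair is selected at most $1+(g+2\rho(j))/\mu$ times. Summing over pairs closes the induction.

At states outside $\Lambda$, \eqref{eq:long} now gives $|Q_j(s,\pi(s))-u(s)|\le C\varepsilon$. The other actions there have counts at most $\varepsilon k+D(k,j)\le C\varepsilon j$. Now let $s\in\Lambda$. If $j\le2k/\varepsilon$, then $L_j(s)\le L_k(s)+j\delta_k\le L_k(s)+\varepsilon$, which proves (a). If $j\ge k/\varepsilon$, then the actions other than $\pi(s)$ have total count at most $k\le\varepsilon j$. The second line of \eqref{eq:long} holds at $s$ with $\varepsilon k$ replaced by $(2B+1)k\le C\varepsilon j$. This proves (b).
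\end{proof}

\subsection{Proof of Lemma~\ref{lem:boost}}
\begin{proof}
Number the states. Require the $i$th of the next $S$ episodes to visit the $i$th state and to have all its first-visit returns in $[M+B+3,M+B+4]$. With probability at least $\mu/2$, the episode visits that state and has length at most a constant. Given such a skeleton, the Gaussians in (G) have bounded means, and variances bounded above and below. So the requirement has probability bounded below in terms of $M$.

At the level $L_k(s)\le B+2$, the score of the selected action starts nonnegative and gains at least $M+1$ at every visit. For large $k$ we have $(k+S)S\delta_k\le1$. So \eqref{eq:hold} excludes switches, and raising the level to $L_{k+S}(s)$ lowers the score by at most one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:force}}
\begin{proof}
Let $(s^\circ,a^\circ)$ attain $y:=Y_k$, and put $\pi':=\pi[s^\circ\to a^\circ]$. By (C2), $\pi'$ is better than $\pi$ and $v_{\pi'}(s^\circ)>u(s^\circ)$. Put $\eta:=\kappa^2$. Choose $x=x(\kappa)\ge1$ so that the tail bound for $\Xi(\eta)$ in Lemma~\ref{lem:basic}(a) is at most $1/2$. Throughout, $\kappa_0$ is a small constant and $k_0$ is large. In particular, \eqref{eq:anchor} holds.

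Condition on the event of Lemma~\ref{lem:boost} with $M:=2x+1$. This costs a factor $p_M$. Put $k_1:=k+S$ and $\lambda:=U_{k_1}(s^\circ,a^\circ)$. Calmness and \eqref{eq:anchor} give
\begin{equation}\label{eq:start}
\begin{gathered}
L_{k_1}(s)\le u(s)+3\varepsilon\ \text{ for all }s,\qquad\lambda\ge u(s^\circ)-2\varepsilon,\\
X^\lambda_{k_1}(s^\circ,\pi(s^\circ))\le y+C_\kappa,\qquad
X^\lambda_{k_1}(s^\circ,b)\le\varepsilon y+1\ \text{ for }b\ne\pi(s^\circ).
\end{gathered}
\end{equation}

\emph{A change of measure.} Define a law $\tilde\sP$ under which, in episodes $k_1\le j<\tau$, each first-visit return $G_j(s)$ is shifted by
\[
h_j(s):=\begin{cases}
u(s)+\kappa-v_j(s)&\text{if }s\ne s^\circ,\\
-\kappa&\text{if }s=s^\circ\text{ and }\pi_j(s^\circ)=\pi(s^\circ),\\
-(6B+8)&\text{if }s=s^\circ\text{ and }\pi_j(s^\circ)\ne\pi(s^\circ).
\end{cases}
\]
In the notation of (G), we do this by adding $h_j(s_i)-h_j(s_{i+1})$ to the mean of the Gaussian noise at the first visit to $s_i$, with $h_j(s_{l+1}):=0$. The conditional relative entropy of episode $j$ is then at most $2S\|h_j\|_\infty^2/\sigma^2$. From time $\tau$ on, we set $h_j=0$.

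Let $\tilde W$ be \eqref{eq:W} computed with $G_j-h_j$ in place of $G_j$. The stopping time $\tau$ is the first $j\ge k_1$ at which one of the following holds:
\begin{itemize}
\item $(s^\circ,a^\circ)$ is selected;
\item $\pi_j(s)\ne\pi(s)$ for some $s\ne s^\circ$;
\item $\tilde W(k_1,j-k_1)>x+\eta(j-k_1)$;
\item $j=2k$.
\end{itemize}
By Lemma~\ref{lem:basic}(a), the event $E:=\{\tilde W(k_1,m)\le x+\eta m\text{ for all }m\}$ has $\tilde\sP(E)\ge1/2$.

\emph{Duration and cost.} Put $m:=\tau-1-k_1$. Let $m_0$ count the episodes in $[k_1,\tau)$ that select $\pi(s^\circ)$ at $s^\circ$, and let $m_1:=m+1-m_0$. Any action selected at $s^\circ$ in this period has index at least $\lambda$, and hence a nonnegative score at that level.

For $\pi(s^\circ)$, each play has shifted mean $u(s^\circ)-\kappa\le\lambda-3\kappa/4$. By \eqref{eq:H}, $H$ grows by at most $\kappa/4$ per play, plus $\eta m$ in total. For any other action, $v_j(s^\circ)-\lambda\le2B+1$. Its bonus at the normal time $k$ is at most $2B+3$, so $H$ grows by at most $4B+6$ per play, plus $\eta m$ in total. Thus, up to a total error of $x+2\eta m$, each play lowers the score by at least $\kappa/2$ in the first case and by at least $1$ in the second.

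Apply this at the last selection of each action, use \eqref{eq:start}, and convert plays into selections. We obtain
\[
\kappa m_0\le C(y+\eta m)+C_\kappa,\qquad m_1\le C(\varepsilon y+\eta m)+C_\kappa .
\]
Since $\eta=\kappa^2$ and $\kappa$ is small, it follows that
\[
m\le Cy/\kappa+C_\kappa,\qquad m_1\le C\kappa y+C_\kappa .
\]
These bounds hold on every path. So $\tau\le k+C_\kappa(1+y)<2k$, and
\[
\mathrm{KL}(\tilde\sP\,\|\,\sP)\le C\,\tilde\E[\kappa^2m_0+m_1]\le C\kappa y+C_\kappa .
\]

\emph{The outcome on $E$.} Let $s\ne s^\circ$. Its shifted mean return $u(s)+\kappa$ exceeds $L_{k_1}(s)$ by at least $\kappa/2$. At that level, the score of $\pi(s)$ at any time $k_1+i\le\tau$ is at least
\[
M+\tfrac\kappa2(\mu i-x-\eta i)-x-\eta i\ge1+\kappa\mu i/4 .
\]
By \eqref{eq:hold}, $s$ does not switch. Hence $\pi_\tau=\pi'$ on $E$.

Put $\Lambda':=\Lambda\cup\{s:v_{\pi'}(s)>u(s)\}$. Between times $k$ and $\tau$, each $L(s)$ rises by $o(1)$. On $\Lambda'\setminus\Lambda$ we have $v_{\pi'}\ge u+\Delta$. So $L_\tau(s)\le v_{\pi'}(s)-\Delta+4\varepsilon$ throughout $\Lambda'$. At a state outside $\Lambda'$, the selected action and its value are unchanged, no other action has been played, and the estimate has moved by at most $C_\kappa\log^2k/k$. Thus $\tau$ is $(\pi',\Lambda',4\varepsilon)$-calm on $E$.

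Finally, data processing for relative entropy gives
\[
\tilde\sP(E)\log\frac1{\sP(E)}\le\mathrm{KL}(\tilde\sP\,\|\,\sP)+\log2,
\]
as in lower bounds for bandits \citep{kaufmann2016}. Since $\tilde\sP(E)\ge1/2$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
Put $\kappa:=\min\{\kappa_0,\alpha/(2C_2)\}$. Fix $\pi$, $\Lambda$, a rational $\varepsilon\le\kappa/8$ and an integer $k_1\ge k_0(\kappa,\varepsilon)$. Let $\tau\le\infty$ be the first time after $k_1$ that is $(\pi',\Lambda',4\varepsilon)$-calm for some $\Lambda'$ and some better $\pi'$. Let $\mathcal C$ be the set of normal $(\pi,\Lambda,\varepsilon)$-calm times $k\in[k_1,\tau)$ with $Y_k\le\log^2k$. With $\ell_k:=C_\kappa(1+Y_k)$, we have on every path
\[
\sum_{k\in\mathcal C}\ell_k^{-2}\,\one\{\tau\le k+\ell_k\}\le\sum_{i\ge1}i^{-2}\le2 .
\]
The event $\{k\in\mathcal C\}$ lies in $\gF_k$. Taking expectations and applying Lemma~\ref{lem:force} gives
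\[
\E\sum_{k\in\mathcal C}\ell_k^{-2}e^{-\alpha Y_k/2}\le2/p_\kappa .
\]
Hence $\sum_{k\in\mathcal C}e^{-\alpha Y_k}<\infty$ almost surely, simultaneously for the countably many choices of parameters.

If no better policy recurs, then $\tau=\infty$ for small $\varepsilon$ and large $k_1$. Only finitely many times are not normal, and the times with $Y_k>\log^2k$ contribute a finite sum.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}
\begin{proof}
We use the principle of deferred decisions. Generate each episode as a function of its policy and an independent random seed. Fix a block $[t,2t)$ and an integer $n\ge1$, and let $j$ be the episode of the $n$th play of $(s,a)$. Condition on the value of $j$, on $\gF_j$, on the skeleton of episode $j$, on its first-visit returns at all states other than $s$, and on all later seeds.

By (G), the return $g:=G_j(s)$ is still Gaussian, with variance at least $\sigma^2/2$. Indeed, it enters at most two of the independent differences in (G). If it enters two, the conditioning reveals only their sum. So $g$ has conditional density at most $1/\sigma$.

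Consider a second run that continues after episode $j$ with the same seeds but never selects $a$ at $s$. Its policies, counts and marks, and its estimates other than $Q(s,a)$, do not depend on $g$.

Suppose that in the true run $n_k(s,a)=n$ and $\pi_{k-1}(s)\ne a$. A selected pair stays selected until it is played, so $(s,a)$ is not selected at any time in $(j,k)$. The two runs therefore have the same policies before time $k$, and the same counts and estimates up to time $k$. If $k\in[t,2t)$ is marked, it is thus one of the at most $3\sqrt t$ times marked by the second run. For each of those times, the inequality between indices confines $g$ to a fixed interval of length at most $2n\log^3(2t)/t$.

Summing over these times and over $n\le\log^2(2t)$, the probability that the block contains an exceptional marked time is $O(\log^7t/\sqrt t)$. This is summable over blocks.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
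\begin{proof}
Fix an inferior pair $(s,a)$, and mark $k+1$ whenever $k\in\gK$. Since $s\notin\Lambda$ and the pair is not improving, neither calmness nor $Y_k$ involves $Q(s,a)$, except through the policy $\pi_k$. So this rule meets the conditions of Lemma~\ref{lem:hidden}.

Let $k\in\gK$ be large, with $n_k(s,a)\le\log^2k$. Suppose the pair is next selected at a time $j\le k+\log^2k$. Its index is at most that of $\pi(s)$ at time $k$, and at least that of $\pi(s)$ at time $j$. During $[k,j]$ its index moves by at most $\delta_k\log^2k$. By \eqref{eq:move}, the index of $\pi(s)$ moves by $O(\log^2k/k)$. Hence the three conditions of Lemma~\ref{lem:hidden} hold at the marked time $k+1$, with $a_0=\pi(s)$. This happens only finitely often.
\end{proof}

\end{document}
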